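# Heating the Coldest Node: Max-Min Source Placement on Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Xing, Fei-Fei and Kanade segment an image by placing $K$ heat sources on a graph and reading temperature as segmentation confidence. Their objective is the total temperature, which can leave some nodes completely cold. We ask what can be guaranteed at the coldest node, in the steady state, when any node may hold a source. Suppose that some $K$ sources keep all nodes at temperature at least $\tau\le 1/2$. We find in polynomial time $K$ sources that keep all nodes at temperature at least $\tau^{\log^*(1/\tau)+O(1)}$, whatever the size of the graph. Unless P = NP, this exponent is optimal up to the additive constant. We also determine the value of extra sources. For fixed $\alpha>1$ and $\tau\to0$, reaching temperature $\tau^\alpha$ in polynomial time multiplies the number of sources by $\Theta(\tau^{\alpha-2})$ if $\alpha<2$, by $\Theta(\log\frac1\tau)$ if $2\le\alpha<3$, by $\Theta(\log\log\frac1\tau)$ if $3\le\alpha<4$, and so on. The lower bounds assume P ≠ NP and hold on general graphs with symmetric conductances and uniform dissipation.

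## 1. Introduction

Temperature maximization is the problem of attaching a few heat sources to a network that loses heat to its environment. It underlies the CoSand algorithm [8], where nodes are superpixels, sources are segment centers, and the temperature of a node measures how confidently it is segmented. The total temperature is submodular, so a greedy placement attains a $1-1/e$ fraction of its maximum.

The ideal described in [8] is high confidence at every pixel, and a large sum does not ensure this. The direct objective is the lowest temperature, which we call the *floor*. It is a minimum of $n$ submodular functions, one for each node. In general such a minimum cannot be approximated within the budget unless P = NP, and the standard remedy enlarges the budget by a factor logarithmic in $n$ [9].

Temperatures have additional structure, because a warm node passes heat on to the nodes around it. This leads to our question. *If $K$ sources can hold an entire network above temperature $\tau$, what floor can be found efficiently, with no loss depending on the size of the network?* We answer it for the steady state of a single network in which every node is an admissible source.

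### 1.1. Relations to Previous Work

**Source placement:** CoSand [8] and random-walk domination [10] optimize sums over nodes. The closest work to ours is that of Allagan, Pereyra and Massey [1], who study the least number of sources that attains a given floor. They formulate it as submodular cover, prove APX-completeness for one choice of parameters on graphs of maximum degree three, and solve it on spiders. Their formulation uses a truncated sum, as does the algorithm of Krause et al. [9]. Greedy optimization of this sum gives floor $\tau/2$ with $O(K\log n)$ sources (see Lemma 3). Table 1 compares the guarantees.

| Work | Sources | Floor |
|---|---|---|
| Greedy on the sum [8] | $K$ | can be $0$ |
| Greedy on the truncated sum [1, 9] | $O(K\log n)$ | $\tau/2$ |
| Theorem 2, $1<\alpha<2$ | $\Theta(\tau^{\alpha-2})\,K$ | $\tau^\alpha$ |
| Theorem 2, $\alpha\ge2$ | $\Theta(\log^{(\lfloor\alpha\rfloor-1)}\frac1\tau)\,K$ | $\tau^\alpha$ |
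| Theorem 1 | $K$ | $\tau^{\log^*(1/\tau)\pm O(1)}$ |

Table 1. Polynomial-time guarantees when $K$ sources can attain floor $\tau$. The last three rows are tight as $\tau\to0$, with $\alpha$ fixed, unless P = NP.

**Asymmetric $k$-center:** The iterated logarithm is known to govern this problem. Panigrahy and Vishwanathan [13] gave an $O(\log^*n)$ approximation, Archer [2] gave $O(\log^*k)$, and Chuzhoy et al. [5] proved matching hardness. We adapt recursive covering and center-capturing vertices from [13], and the layered reduction from [5]. The algorithms do not transfer directly. A node may draw its heat from many sources, none of which matters individually, and we want bounds free of both $n$ and $K$.

**Nets and reweighting:** Brönnimann and Goodrich [4] turn small $\varepsilon$-nets into small hitting sets by reweighting. We use their scheme with nets whose size is controlled by the Markov property instead of VC-dimension.

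### 1.2. Summary of Contributions

(1) We determine, up to an additive constant and assuming P ≠ NP, the best exponent of $\tau$ attainable in polynomial time with $K$ sources.

(2) Under the same assumption, we determine up to a constant factor the budget needed for each fixed exponent $\alpha>1$ as $\tau\to0$.

(3) The algorithms are deterministic and allow asymmetric conductances. The lower bounds need only symmetric conductances and one dissipation rate, although their graphs are not image grids.

## 2. The Floor of a Diffusion

### 2.1. Optimization of the Lowest Temperature

A *network* has a set $V$ of $n$ nodes, rational conductances $d_{xv}\ge0$, and rational dissipations $z_x>0$. Put $a_x=z_x+\sum_v d_{xv}$. As in [8, Eq. (4)], the temperature produced by sources $S\subseteq V$ is given by

$$u(x;S)=1\quad(x\in S),\qquad u(x;S)=\frac1{a_x}\sum_v d_{xv}\,u(v;S)\quad(x\notin S).$$

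The floor and its optimum are

$$\varphi(S)=\min_{x\in V}u(x;S),\qquad \mathrm{OPT}_K=\max_{|S|\le K}\varphi(S).$$

Consider the walk that moves from $x$ to $v$ with probability $d_{xv}/a_x$ and dies with probability $z_x/a_x$. Let $T_S\in[0,\infty]$ be its first time in $S$. Then $u(x;S)=\Pr_x(T_S<\infty)$, which is monotone and submodular in $S$. The strong Markov property gives the *relay rule*:

$$u(w;B)\ge p\ \text{ for all }w\in A\quad\Longrightarrow\quad u(x;B)\ge p\,u(x;A)\ \text{ for all }x. \tag{1}$$

A *$(\tau,m,\alpha)$-algorithm* is a deterministic polynomial-time algorithm that, given a network and an integer $K\ge1$ with $\mathrm{OPT}_K\ge\tau$, returns $S$ with $|S|\le mK$ and $\varphi(S)\ge\tau^\alpha$. The parameter $\tau$ is always rational.

We write $\log$ for the binary logarithm. The $j$-fold iterates of $\log$ and of $x\mapsto2^x$ are $\log^{(j)}$ and $\exp^{(j)}$, both the identity for $j=0$. Finally, $\log^*x$ is the least $j$ with $\log^{(j)}x\le1$.

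**Theorem 1 (Exact budget).** *There is an absolute constant $C$ with the following properties.*

*(a) For every $\tau\in(0,1/2]$ there is a $(\tau,1,\log^*(1/\tau)+C)$-algorithm.*

*(b) For every sufficiently small $\tau$ there is no $(\tau,1,\log^*(1/\tau)-C)$-algorithm, unless P = NP.*

**Theorem 2 (Enlarged budget).** *Fix $\alpha>1$ and let*

$$m_\alpha(\tau)=\begin{cases}\tau^{\alpha-2},&1<\alpha<2,\\ \log^{(\lfloor\alpha\rfloor-1)}(1/\tau),&\alpha\ge2.\end{cases}$$

*There are $c_\alpha,C_\alpha>0$ such that the following hold for every sufficiently small $\tau$.*

*(a) There is a $(\tau,C_\alpha m_\alpha(\tau),\alpha)$-algorithm.*

*(b) There is no $(\tau,c_\alpha m_\alpha(\tau),\alpha)$-algorithm, unless P = NP.*

Parts (a) are proved in Section 3, and their running times remain polynomial when $\tau$ is part of the input. Parts (b) are proved in Section 4 for networks with $d_{xv}=d_{vx}$ and $z_x=1$.

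### 2.2. Examples: Sums and Distances

In a clique with unit conductances and dissipation $z$, a set of $s$ sources heats every other node to $s/(s+z)$.

First take a clique on six nodes and one isolated node, with $z=1$ and $K=2$. One source in each component gives total temperature $9/2$ and floor $1/2$. Two sources in the clique give total $14/3$ and floor $0$. Both greedy and exact maximization of the sum choose the second placement.

Next take a large clique with $z=K$. Any $K$ sources give floor $1/2$, while one source alone heats the other nodes only to $1/(K+1)$. Thus a high floor does not imply that each node is close to some source.

## 3. Source Placement on Large Networks

Call $(R,k,\tau)$ *feasible* if $k\ge1$ is an integer and $\varphi(R\cup O)\ge\tau$ for some $O$ with $|O|\le k$. Here $R$ is a known set of sources that are free of charge, and $O$ is unknown.

### 3.1. Nets for Random Walks

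Given rational weights $y_s\ge0$, define the *exposure*

$$e(x;A)=\sum_s y_s\Pr_x(T_s<T_A).$$

This is the expected weight of the distinct nodes visited before the walk dies or reaches $A$. It vanishes on $A$, is nonincreasing in $A$, and can be computed by solving linear systems. Restarting the walk at $T_B$ gives, for all $A$ and $B$,

$$e(x;A)\le e(x;B)+u(x;B)\max_{w\in B}e(w;A), \tag{2}$$

where an empty maximum is zero. Call $S$ a *$\delta$-net* if $e(x;S)\le\delta$ for every $x$.

**Lemma 1 (Nets).** *For rational $\delta>0$, a $\delta$-net of size at most $36\,y(V)/\delta$ can be computed in polynomial time.*

*Proof.* We first describe one stage. Let $A\subseteq V$ and $\varepsilon>0$, and suppose $Y=y(V\setminus A)>\varepsilon$. For $B\supseteq A$ put $\Phi(B)=\sum_xy_x\,e(x;B)$.

Add to $B$ a random node $s\notin A$, chosen with probability $y_s/Y$. Consider a trajectory whose distinct nodes before $T_B$ are $v_1,\dots,v_r$, in order of first visit, and let $Z$ be their total weight. Choosing $s=v_i$ removes $v_i,\dots,v_r$ from this list. So the expected decrease of $Z$ is

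$$\frac1Y\sum_{i\le j}y_{v_i}y_{v_j}\ge \frac{Z^2}{2Y}.$$

By Jensen's inequality and Cauchy–Schwarz, the expected decrease of $\Phi$ is at least

$$\frac1{2Y}\sum_{x\notin A}y_x\,e(x;B)^2\ge\frac{\Phi(B)^2}{2Y^2}.$$

Adding the best node therefore makes $\Phi$ zero or raises $1/\Phi$ by at least $1/(2Y^2)$. Starting from $B=A$, at most $\lceil8Y/\varepsilon\rceil\le9Y/\varepsilon$ additions give $\Phi(B)\le\varepsilon Y/4$. The nodes with $e(x;B)>\varepsilon$ then have total weight at most $Y/4$.

Now set $A_0=\emptyset$ and $\varepsilon_j=2^{-j}\delta$. In stage $j\ge1$, apply this procedure to $A_{j-1}$ and $\varepsilon_j$. Let $S_j$ be the set of added nodes, and put

$$A_j=\{x: e(x;A_{j-1}\cup S_j)\le\varepsilon_j\}.$$

The weight $Y_j=y(V\setminus A_{j-1})$ is at most $4^{1-j}y(V)$. After logarithmically many stages we have $Y_j\le\varepsilon_j$. Then $S_j=\emptyset$ already gives $A_j=V$, and we stop. The union of the $S_j$ has size at most $\sum_j9Y_j/\varepsilon_j\le36\,y(V)/\delta$.

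Finally, induction on $j$, using (2) with $B=A_{j-1}\cup S_j$, gives

$$e(x;S_1\cup\dots\cup S_j)\le\varepsilon_1+\dots+\varepsilon_j<\delta\qquad(x\in A_j).$$

In the last stage this holds for all nodes. ∎

The next lemma uses two nets at different scales. Every node is either heated well by the small one or heated to order $\lambda\tau$ by the large one.

**Lemma 2 (Two nets).** *Let $(R,k,\tau)$ be feasible and let $\lambda$ be an integer with $1\le\lambda\le1/\tau$. In polynomial time one can compute $A$ and $B$ with $|A|\le36\lambda k$ and $|B|\le288k/\tau$ such that every node $x$ satisfies*

$$u(x;R\cup A)\ge\tau/2\qquad\text{or}\qquad u(x;B)\ge\lambda\tau/8. \tag{3}$$

*Proof.* If $k/\tau\ge n$, take $A=\emptyset$ and $B=V$. Otherwise maintain weights $\omega_s$, initially $1$. In each round put $y=k\omega/\omega(V)$, and compute a $(1/\lambda)$-net $A$ and a $(\tau/8)$-net $B$. Stop if (3) holds everywhere.

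Suppose (3) fails at $x$, and let $p_s=\Pr_x(T_s<T_A)$. By (2),

$$\sum_sy_sp_s=e(x;A)\le\frac\tau8+\frac{u(x;B)}\lambda<\frac\tau4.$$

Let $O$ witness feasibility. A walk that meets $R\cup O$ and misses $R\cup A$ visits a node of $O$ before $A$. Hence

$$\sum_{o\in O}p_o\ge\tau-u(x;R\cup A)>\tau/2.$$

Multiply each $\omega_s$ by $1+p_s$. This multiplies $\omega(V)$ by at most $1+\tau/(4k)$. It multiplies $\prod_{o\in O}\omega_o$ by at least $2^{\tau/2}$, since $1+p\ge2^p$ on $[0,1]$. After $t$ updates,

$$2^{t\tau/2}\le\prod_{o\in O}\omega_o\le\omega(V)^k\le n^ke^{t\tau/4}.$$

Thus $t\le11(k/\tau)\ln n\le11n\ln n$. The multipliers are hitting probabilities in the input network, plus one, so all numbers have polynomial length. ∎

### 3.2. Placement with Extra Sources

The large net can be replaced by a much smaller set that heats it. This step is the truncated greedy method of [9], with the analysis of [12].

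**Lemma 3 (Compression).** *Let $(R,k,\tau)$ be feasible and let $|B|\le\mu k$, where $\mu\ge1$. In polynomial time one can compute $B'$ with $|B'|\le(3+\ln\mu)k$ and $u(b;R\cup B')\ge\tau/2$ for all $b\in B$.*

*Proof.* The function $f(S)=\sum_{b\in B}\min\{\tau,u(b;R\cup S)\}$ is monotone and submodular, and it reaches $\tau|B|$ on a set of size at most $k$. Each greedy step therefore multiplies the deficit $\tau|B|-f(S)$ by at most $1-1/k$. After $\lceil k\ln(2\mu)\rceil$ steps the deficit is at most $\tau k/2$. At most $k$ nodes of $B$ then have temperature below $\tau/2$, and we add them to $S$. The size is at most $k\ln(2\mu)+1+k\le(3+\ln\mu)k$. ∎

**Proposition 4.** *Under the hypotheses of Lemma 2, let $\mu_0=288/\tau$ and $\mu_{i+1}=3+\ln\mu_i$. For $j\ge1$, in time polynomial in the input and $j$, one can compute $S$ with*

$$|S|\le(36\lambda+\mu_j)k,\qquad \varphi(R\cup S)\ge\frac{\lambda\tau}8\Big(\frac\tau2\Big)^j. \tag{4}$$

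*In particular, if $\tau\le1/2$, one can obtain in polynomial time*

$$|S|\le41k,\qquad\varphi(R\cup S)\ge\tau^{\log^*(1/\tau)+C_0}, \tag{5}$$

*where $C_0$ is an absolute constant.*

*Proof.* Take $A$ and $B_0=B$ from Lemma 2, and obtain $B_{i+1}$ from $B_i$ by Lemma 3. Then $|B_i|\le\mu_ik$, and $R\cup B_{i+1}$ heats all of $R\cup B_i$ to at least $\tau/2$. By (1),

$$u(x;R\cup B_j)\ge(\tau/2)^j\,u(x;B_0).$$

Since $\lambda\tau\le1$, either alternative in (3) gives (4) for $S=A\cup B_j$.

For (5), take $\lambda=1$. The increasing map $\mu\mapsto3+\ln\mu$ is at most $\log\mu$ for $\mu\ge1024$, and three applications take $1024$ below $5$. So $\mu_j\le5$ for some $j\le\log^*(1/\tau)+O(1)$. The remaining factor $2^{-j-3}$ in (4) is at least $\tau^{O(1)}$, because $j\le\log(1/\tau)+O(1)$ and $\tau\le1/2$. ∎

*Proof of Theorem 2(a).* Use (4) with $R=\emptyset$ and $k=K$. For fixed $j\ge1$ we have $\mu_j=O(\log^{(j)}(1/\tau))$ as $\tau\to0$. If $\alpha<2$, take $j=1$ and $\lambda=\lceil16\tau^{\alpha-2}\rceil$. If $\alpha\ge2$, take $j=\lfloor\alpha\rfloor-1$ and $\lambda=2^{j+3}$. In both cases $\lambda\le1/\tau$ for small $\tau$, the floor is at least $\tau^\alpha$, and $|S|=O_\alpha(m_\alpha(\tau))K$. ∎

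### 3.3. Placement within the Budget

It remains to remove the factor $41$ in (5). We first select nodes that can each be charged to a different optimal source. When none is left, the remaining optimal sources are warmed by one another or by the selected nodes, and a fixed fraction of them can be dropped.

**Lemma 5 (Capture).** *Given $P\subseteq V$ and rational $\sigma\in(0,1/2]$, one can compute in polynomial time a set $P'\supseteq P$ with the following property. Let $R=\{w:u(w;P')\ge\sigma/2\}$. For every $O$ with $\varphi(P\cup O)\ge\sigma$:*

*(i) $|O\cap R|\ge|P'\setminus P|$;*

*(ii) some $O'\subseteq O\setminus R$ with $|O'|\le\frac78|O\setminus R|$ satisfies $\varphi(P'\cup O')\ge\sigma^7$.*

*Proof.* Put

$$H(Q)=\{w:u(w;Q)\ge\sigma/2\},\qquad N(Q,v)=H(Q\cup\{v\})\setminus H(Q).$$

Start with $Q=P$. As long as some node $v$ satisfies

$$u\big(v;V\setminus N(Q,v)\big)<\sigma, \tag{6}$$

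add it to $Q$. Such a node lies in $N(Q,v)$, hence outside $Q$, so the process ends. Let $P'$ be the final set.

(i) The set $N(Q,v)$ misses $P$, since $P\subseteq H(Q)$. If it also missed $O$, the left side of (6) would be at least $u(v;P\cup O)\ge\sigma$. So the sets $N(Q,v)$ of the successive steps all meet $O$. They are disjoint subsets of $R$.

(ii) For $o\in O\setminus R$ put $J_o=(R\cup O)\setminus\{o\}$. We claim that every $w\notin N(P',o)$ has $u(w;J_o)\ge\sigma/2$. This is clear if $w\in R$. Otherwise $w\notin H(P'\cup\{o\})$, so $u(w;\{o\})<\sigma/2$, and the claim follows from $P\cup O\subseteq J_o\cup\{o\}$. Since (6) fails for $Q=P'$ and $v=o$, the relay rule gives

$$u(o;J_o)\ge\sigma^2/2.$$

Let $\nu_o$ be the law of the first node of $J_o$ visited from $o$, conditioned on reaching $J_o$. Mark each node of $O\setminus R$ independently with probability $1/4$. Discard $o$ if it is marked and the marked nodes have $\nu_o$-mass at most $1/2$. These two events are independent because $o\notin J_o$, and the second has probability at least $1/2$ by Markov's inequality. So some outcome discards at least $|O\setminus R|/8$ nodes. Let $O'$ be the rest of $O\setminus R$.

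Each discarded node $o$ has $u(o;R\cup O')\ge\sigma^2/4$, and all other nodes of $P\cup O$ lie in $R\cup O'$. Two applications of (1) give

$$\varphi(P'\cup O')\ge\sigma\cdot\frac{\sigma^2}4\cdot\frac\sigma2\ge\sigma^7.\qquad∎$$

---

**Algorithm 1: Max-min placement.**

**Input:** A network, $K$, and $\tau\le1/2$ with $\mathrm{OPT}_K\ge\tau$.
**Output:** At most $K$ sources.

1. Set $P_0=\emptyset$ and $\sigma_i=\tau^{7^i}$. For $i=1,\dots,18$, apply Lemma 5 to $(P_{i-1},\sigma_{i-1})$ to get $P_i$ and $R_i$.
2. Put $P=P_{18}$, $R=R_{18}$, $\sigma=\sigma_{18}$, $k=K-|P|$ and $k'=\lfloor k/10\rfloor$. If $k'=0$, return $P$.
3. Apply (5) to $(R,k,\tau)$ to get $S$.
4. Apply Lemma 3 to $(P,k',\sigma)$ with $B=S$ to get $S'$. Return $P\cup S'$.

---

*Proof of Theorem 1(a).* Let $|O_0|\le K$ and $\varphi(O_0)\ge\tau$. Lemma 5 gives sets $O_i\subseteq O_{i-1}\setminus R_i$ with $\varphi(P_i\cup O_i)\ge\sigma_i$ and

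$$|O_i|\le\tfrac78\big(|O_{i-1}|-|P_i\setminus P_{i-1}|\big).$$

By induction, $|O_i|\le(7/8)^i(K-|P_i|)$. Since $(7/8)^{18}<1/10$, we get $k\ge0$ and $|O_{18}|\le k'$. If $k'=0$, then $\varphi(P)\ge\sigma$ and we are done. Otherwise $(P,k',\sigma)$ is feasible.

The sets $R_i$ increase with $i$, so the sets $O_{i-1}\cap R_i$ are disjoint subsets of $O_0\cap R$. By Lemma 5(i) their sizes sum to at least $|P|$. Hence $|O_0\setminus R|\le k$, and $(R,k,\tau)$ is feasible *at the original temperature* $\tau$.

Step 3 gives $|S|\le41k\le820k'$, so $|S'|\le(3+\ln820)k'\le10k'\le k$. The output therefore has at most $K$ nodes. It heats all of $R\cup S$ to at least $\sigma/2$, so by (1) and (5),

$$\varphi(P\cup S')\ge\frac\sigma2\,\tau^{\log^*(1/\tau)+C_0}\ge\tau^{\log^*(1/\tau)+C_0+7^{18}+1}.\qquad∎$$

## 4. Optimality

Both lower bounds follow from one gap statement.

**Proposition 6.** *There is an absolute constant $b$ with the following property. Fix integers $h,m\ge1$, put $t=\exp^{(h-1)}(bm)$, and fix $\tau\in(0,1/t)$. For symmetric networks with $z\equiv1$, it is NP-hard to distinguish*

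$$\mathrm{OPT}_K\ge\tau\qquad\text{from}\qquad\mathrm{OPT}_{mK}\le t\,\tau^{h+1}.$$

*Proof of Theorems 1(b) and 2(b).* If $t\tau^{h+1}<\tau^\alpha$, a $(\tau,m,\alpha)$-algorithm distinguishes the two cases: run it for its allotted time and check its output.

For Theorem 1, take $m=1$ and the largest $h$ with $\exp^{(h-1)}(b)<1/\tau$. Then $t\tau^{h+1}<\tau^h$, and $h\ge\log^*(1/\tau)-\log^*b$.

For Theorem 2, take $h=\lfloor\alpha\rfloor$, $\gamma=h+1-\alpha\in(0,1]$, and

$$m=\big\lfloor\log^{(h-1)}(\tau^{-\gamma})/(2b)\big\rfloor.$$

For small $\tau$ we have $m\ge1$ and $m=\Omega_\alpha(m_\alpha(\tau))$. Also $t<\tau^{-\gamma}$, so $\tau<1/t$ and $t\tau^{h+1}<\tau^\alpha$. ∎

### 4.1. Cascades and Hypergraphs

A *cascade* has layers $V_0=\{\rho\},V_1,\dots,V_{h+1}$. For $i\ge1$, each node of $V_i$ has a nonempty set of parents in $V_{i-1}$. From such a node the walk moves to a uniformly random parent with probability $q_i$, and otherwise dies. At $\rho$ it dies, so $q_0=0$. Temperatures and floors are defined by hitting probabilities, as before.

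**Lemma 7 (Symmetric realization).** *Fix $h$ and rationals $q_1,\dots,q_{h+1}\in(0,1)$ and $\xi>0$. A cascade can be converted in polynomial time into a symmetric network with $z\equiv1$, changing each $\mathrm{OPT}_K$ by at most $\xi$.*

*Proof.* Let the cascade have $n$ nodes, let $\Lambda$ be a large integer, and put $w_i=\Lambda^{h+2-i}$. Give $x\in V_i$ dissipation $z_x=(1-q_i)w_i$, and divide conductance $q_iw_i$ equally among undirected edges to its parents. The edges from $x$ to its children have total conductance at most $nw_i/\Lambda$. So a step goes to a child with probability at most $n/\Lambda$, and conditioned on not doing so it has the cascade law. The cascade walk dies within $h+2$ steps. By coupling, all temperatures change by at most $(h+2)n/\Lambda$.

Next replace $z_x$ by $1$, and attach to $x$ a set of $\lceil z_x\rceil$ leaves of dissipation $1$. Choose their conductance $c_x$ so that

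$$\theta_x:=\frac{c_x}{1+c_x}=\frac{z_x-1}{\lceil z_x\rceil}\ge1-\frac2{z_x}.$$

A leaf that is not a source has temperature $\theta_xu(x)$ and draws flux $\theta_xu(x)$ from $x$. So sources on the old nodes produce the same temperatures there as before, and their floor drops by at most $2/\min_xz_x$. Moving a source from a leaf to its neighbor lowers no temperature on the old nodes, so the optimum does not rise. A choice $\Lambda=O(n)$ makes the total error at most $\xi$ and keeps the size polynomial. ∎

Hypergraphs below have at least one edge, their edges are nonempty, and repeated edges are allowed. A *cover* is a set of vertices that meets every edge. We use the theorem of Dinur, Guruswami, Khot and Regev [6] in the following form. *For fixed $f\ge3$, given an $f$-uniform hypergraph and an integer $k\ge1$, it is NP-hard to distinguish whether some cover has size at most $k$ or all covers have size greater than $(f-2)k$.*

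We also need two known kinds of reduction with explicit size bounds. Part (a) follows Lund and Yannakakis [11]. Part (b) is of the kind that [5] derives from [6]. The Appendix proves both.

**Lemma 8.** *There is an absolute integer $\beta\ge2$ for which the following polynomial-time reductions from 3SAT exist.*

*(a) For each fixed integer $g\ge4$, the output is an integer $k\ge1$ and a hypergraph with at most $2^{\beta g}k$ edges, each of size at most $g^\beta$. If the formula is satisfiable, some cover has size at most $k$. Otherwise all covers have size greater than $gk$.*

*(b) For each fixed integer $r\ge2$, the output is a hypergraph with $M$ vertices and at most $2^{r^\beta}M$ edges, each of size at most $r^\beta$. If the formula is satisfiable, some cover has size at most $M/r$. Otherwise every set of more than $M/r$ vertices contains an edge.*

### 4.2. Proof of Proposition 6

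**Parameters:** Put $g=4m$ and $b=16\beta^2$. If $h=1$, let $(H_1,k)$ be an instance from [6] with edge size $f_1=g+2$. If $h\ge2$, fix a formula, take $(H_1,k)$ from Lemma 8(a), and put $f_1=g^\beta$. For $2\le i\le h$, take $H_i$ from Lemma 8(b) for the same formula, with parameter $r_i$ and edge-size bound $f_i$ given by

$$r_2=2^{\beta g+1},\qquad r_{i+1}=2r_i\,2^{r_i^\beta},\qquad f_i=r_i^\beta.$$

We claim that

$$\Pi_h:=2^{h+2}f_1\cdots f_h\le t. \tag{7}$$

For $h=1$ this says $8(4m+2)\le bm$, which holds. For $i\ge2$ we show $\Pi_i\le r_i^{2\beta}\le\exp^{(i-1)}(bm)$ by induction. The case $i=2$ follows from $16g^\beta\le r_2^\beta$ and $2\beta(\beta g+1)\le bm$. The first inequality passes to $i+1$ because $r_{i+1}\ge2r_i^2$. The second does so because $2\beta\log r_{i+1}\le4\beta r_i^\beta\le r_i^{2\beta}$.

**Construction:** Let $H_i$ have $M_i$ vertices and $N_i$ edges. Let $G_i$ consist of

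$$c_i=\prod_{j<i}N_j\prod_{i<j\le h}M_j$$

disjoint copies of $H_i$. Since $c_iN_i=c_{i+1}M_{i+1}$, we can identify the edges of $G_i$ with the vertices of $G_{i+1}$.

Let $V_1$ be the vertex set of $G_1$, with $\rho$ as the only parent of each node. Let $V_{i+1}$ be the edge set of $G_i$, the parents of an edge being its vertices. Put $k_1=c_1k$ and $K=3k_1$. The edge counts in Lemma 8 give $|V_i|/r_i\le2^{1-i}k_1$ for $2\le i\le h$, and hence

$$\sum_{i=2}^h|V_i|/r_i\le k_1. \tag{8}$$

Set $q_1=2\tau$ and $q_{i+1}=2f_i\tau$. These are less than $1$ by (7).

**Yes instances:** Place sources at $\rho$ and on a smallest cover of each $G_i$. By (8) there are at most $1+2k_1\le K$ of them. Every node other than $\rho$ has a source among its parents. Thus the cascade floor is at least $\min\{q_1,\min_iq_{i+1}/f_i\}=2\tau$.

**No instances:** Let $|S|\le mK=3mk_1$. Put $F_1=V_1\setminus S$, and let $F_{i+1}$ consist of the nodes of $V_{i+1}\setminus S$ whose parents all lie in $F_i$.

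The set $S\cap V_1$, together with one parent of each node of $F_2\cup(S\cap V_2)$, covers $G_1$. Therefore

$$|F_2|>gk_1-|S\cap(V_1\cup V_2)|.$$

For $2\le i\le h$, deleting one vertex from each edge contained in $F_i$ leaves a set that contains no edge of $G_i$. Such a set has at most $|V_i|/r_i$ vertices. Therefore

$$|F_{i+1}|\ge|F_i|-|V_i|/r_i-|S\cap V_{i+1}|.$$

Summing and using (8) gives $|F_{h+1}|>(4m-1-3m)k_1\ge0$. A walk from a node of $F_{h+1}$ meets no source before $\rho$. So the cascade floor is at most

$$q_1\cdots q_{h+1}=\tfrac12\Pi_h\tau^{h+1}\le\tfrac12t\tau^{h+1}.$$

Lemma 7 with $\xi=\tau^{h+1}$ turns the two cases into $\mathrm{OPT}_K\ge\tau$ and $\mathrm{OPT}_{mK}\le t\tau^{h+1}$. ∎

## 5. Conclusion

The lowest steady-state temperature admits guarantees that depend on neither the size of the network nor the number of sources. Assuming P ≠ NP, as $\tau\to0$ each further power of $\tau$ given up beyond the square replaces the required budget factor by its logarithm. Staying within the budget costs $\log^*(1/\tau)\pm O(1)$ powers.

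The additive constant in Theorem 1(a) is very large, so that result identifies the asymptotic law and is not a practical bound. Finite diffusion times, restricted candidate sets and the coupled multi-image objective of [8] are not treated here.

## Appendix: Proof of Lemma 8

We use Label Cover in the standard form given by the PCP theorem [3] and parallel repetition [14], applied to the regular instances of [7]. For fixed $\eta\in(0,1/2)$, a formula reduces in polynomial time to a biregular bipartite graph on $X\cup Y$ with a surjection $\pi_{xy}:[L]\to[L']$ on each edge. The degrees and $L$ are at most $\eta^{-O(1)}$. A labeling $\psi$ satisfies the edge $xy$ if $\pi_{xy}(\psi(x))=\psi(y)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than an $\eta$ fraction.

A *wedge* is a triple $(x,y,x')$ in which $x,x'\in X$, possibly equal, are neighbors of $y$. There are at most $\eta^{-O(1)}|X|$ wedges.

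**Claim.** *Suppose the formula is unsatisfiable and $\eta<\theta/\ell^2$. Let $X'\subseteq X$ have size at least $\theta|X|$, and give each $x\in X'$ a list $I_x\subseteq[L]$ of size at most $\ell$. Then some wedge with $x,x'\in X'$ has $\pi_{xy}(I_x)\cap\pi_{x'y}(I_{x'})=\emptyset$.*

Suppose not. Taking $x=x'$ shows that the lists are nonempty. Label each $x\in X'$ uniformly from its list. For each $y$ adjacent to $X'$, fix a neighbor $x'\in X'$ and label $y$ independently and uniformly from $\pi_{x'y}(I_{x'})$. Every edge at $X'$ is then satisfied with probability at least $1/\ell^2$. The expected satisfied fraction exceeds $\eta$, a contradiction.

**Part (a).** Take $\eta=1/(10g^2)$. Choose a family $\mathcal W$ of subsets of $[L']$ such that, for all disjoint $J,J'\subseteq[L']$ of size at most $2g$, some $W\in\mathcal W$ avoids $J$ and contains $J'$. There are at most $(L+1)^{4g}$ such pairs, and a random set serves a given pair with probability at least $2^{-4g}$. So a family of size $2^{O(g)}$ exists, and it can be found in constant time.

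The vertex set is $X\times[L]$, and $k=|X|$. For each wedge and each $W\in\mathcal W$, include the edge

$$\{(x,i):\pi_{xy}(i)\in W\}\cup\{(x',i):\pi_{x'y}(i)\notin W\}.$$

Edges are nonempty by surjectivity and have size at most $2L$. There are at most $2^{O(g)}k$ of them.

A labeling $\psi$ that satisfies all edges gives the cover $\{(x,\psi(x)):x\in X\}$. Now suppose the formula is unsatisfiable. A set of at most $gk$ vertices defines lists $I_x$, at least half of which have size at most $2g$. The Claim gives a wedge with disjoint projected lists $J$ and $J'$. The corresponding $W$ gives an uncovered edge.

**Part (b).** Put $\ell=r\ln(2r)$ and $\eta=1/(10r^5)$, so that $\eta<1/(2r\ell^2)$. The vertex set is $X\times[r]^L$. For a tuple $\mathbf a=(a^1,\dots,a^L)$ of elements of $[r]^L$, let $I(\mathbf a)=\{i:a^i_i\ne1\}$. For each wedge and all tuples $\mathbf a,\mathbf b$ with

$$\pi_{xy}(I(\mathbf a))\cap\pi_{x'y}(I(\mathbf b))=\emptyset,$$

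include the edge $\{(x,a^i),(x',b^i):i\in[L]\}$. The all-ones tuples show that edges exist. Each edge has size at most $2L$, and each wedge contributes at most $r^{2L^2}=2^{r^{O(1)}}$ edges.

Let $\psi$ satisfy all edges. The set $\{(x,a):a_{\psi(x)}=1\}$ has size $M/r$. An edge that missed it would have $\psi(x)\in I(\mathbf a)$ and $\psi(x')\in I(\mathbf b)$. Both labels project to $\psi(y)$, which is impossible. So this set is a cover.

Now suppose the formula is unsatisfiable, and let $F$ have more than $M/r$ vertices. For at least a $1/(2r)$ fraction of the nodes $x\in X$, the fiber $F_x=\{a:(x,a)\in F\}$ has density at least $1/(2r)$ in $[r]^L$. For these $x$ put

$$I_x=\{i: a_i\ne1\text{ for all }a\in F_x\}.$$

Then $(1-1/r)^{|I_x|}\ge1/(2r)$, so $|I_x|\le\ell$. Choose $a^1,\dots,a^L\in F_x$ with $a^i_i=1$ whenever $i\notin I_x$. This tuple has $I(\mathbf a)=I_x$. The wedge supplied by the Claim therefore gives an edge contained in $F$. ∎
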